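\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\spec}{\operatorname{spec}}

\title{Universality Without Frustration for Quantum Spin-1 Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that any open chain of nearest-neighbor projectors drawn from a fixed finite set, in any local dimension, is simulated by a spin-1 chain of nearest-neighbor projectors that is longer by a constant factor. The number of zero-energy states is preserved exactly, and the states themselves to any inverse-polynomial accuracy. The smallest nonzero energy drops by at most a polynomial factor. The spin-1 chain is not translation invariant, and its couplings depend on its length. Two consequences follow. There are frustration-free spin-1 chains with a unique ground state, volume-law entanglement entropy and an inverse-polynomial gap. Quantum 2-SAT on a line of qutrits is $\mathrm{QMA}_1$-hard. Spin 1 is the smallest spin for which such a simulation is possible.
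\end{abstract}

\section{Motivation}

A sum of projectors $H=\sum_j\Pi_{j,j+1}$ on a chain is \emph{frustration-free} (FF) if it has a state of zero energy. What such a chain can do depends on its local dimension $d$. For $d=2$ it can do very little. There is always a ground state that is a product of one- and two-spin states~\cite{Chen}, and frustration can be detected in polynomial time~\cite{Bravyi}. For large $d$ an FF chain can hold the history of an arbitrary quantum computation~\cite{AGIK,Nagaj}.

The Motzkin chain~\cite{Motzkin} showed that $d=3$ differs from $d=2$. Its unique ground state has logarithmic entanglement entropy, and its gap is inverse polynomial. The last chapter of Movassagh's thesis~\cite{Thesis} asks how much further spin 1 can go, and raises the possibility that FF spin-1 ground states always have efficient descriptions as Matrix Product States (MPS). We show that, once the couplings may vary along the chain, spin 1 can reproduce the ground states of higher spins.

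\paragraph{Main results.}
Let $\Delta(H)$ be the minimum of $1$ and the nonzero eigenvalues of $H$. It measures the gap when $H$ is FF, and the ground state energy otherwise. We may take $d=2^k$, because adding levels that every projector penalizes changes neither $\ker H$ nor $\Delta(H)$.

\begin{theorem}\label{thm:main}
Let $\mathcal S$ be a finite set of projectors on $\CC^d\otimes\CC^d$, where $d=2^k$. There are constants $L$ and $C$ with the following property. For every $n\ge2$, every $H=\sum_{j=1}^{n-1}\Pi_{j,j+1}$ with terms in $\mathcal S$, and every $0<\delta\le1/2$, there is a sum of projectors
\[
H'=\sum_{t=1}^{N-1}P_{t,t+1}\quad\text{on }(\CC^3)^{\otimes N},\qquad N=L(n+1)+1,
\]
such that
\begin{enumerate}
\item[(a)] $J^\dagger$ maps $\ker H'$ bijectively onto $\ker H$;
\item[(b)] $\|\psi-JJ^\dagger\psi\|\le\delta\|\psi\|$ for every $\psi\in\ker H'$;
\item[(c)] $\Delta(H')\ge(\delta/n)^C\,\Delta(H)$.
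\end{enumerate}
Here the spins form cells $0,\dots,n$ of length $L$, followed by one last spin. The isometry $J$ writes the $k$ qubits of qudit $j$ into the levels $|0\ra,|1\ra$ of $k$ spins of cell $j$, and sets all other spins to $|0\ra$.

If the elements of $\mathcal S$ have algebraic entries, then the entries of the $P_{t,t+1}$ lie in a fixed number field and can be computed in time $\mathrm{poly}(n,\log(1/\delta))$.
\end{theorem}

\begin{corollary}\label{cor:volume}
For arbitrarily large $N$ there is an FF chain of $N$ spin-1 particles, with site-dependent nearest-neighbor projectors, that has a unique ground state, a gap at least $N^{-O(1)}$, and half-chain entanglement entropy $\Omega(N)$. Any MPS within a small constant distance of this ground state has bond dimension $2^{\Omega(N)}$.
\end{corollary}

\begin{corollary}\label{cor:qma}
Quantum 2-SAT on a line of qutrits, with projectors over a fixed number field and an inverse-polynomial promise gap, is $\mathrm{QMA}_1$-hard. Here $\mathrm{QMA}_1$ may be defined with any fixed finite gate set with algebraic entries.
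\end{corollary}

By~\cite{Chen}, Theorem~\ref{thm:main} and Corollary~\ref{cor:volume} are false for spin $1/2$. By~\cite{Bravyi}, the problem in Corollary~\ref{cor:qma} is easy for spin $1/2$.

The idea is as follows. When zero-energy states are built one site at a time, the three MPS matrices of a spin can be kept in the form $(1,X,Y)$. We treat $X$ and $Y$ as two operator-valued registers, and each bond as an instruction acting on them. The eigenvalues of the registers provide as many labels as we like, and their off-diagonal blocks carry one operator per label. In this way three levels transmit any fixed number of constraints. A rescaling of the levels then turns the exact algebraic construction into a bound on the gap.

\paragraph{Previous work.}
Volume-law ground states with an inverse-polynomial gap were constructed for $d=9$ by Gottesman and Hastings~\cite{GH} and for $d=21$ by Irani~\cite{Irani}. The thesis~\cite{Thesis} derives a volume law for a $d=4$ chain due to Bravyi, without a bound on the gap. Colored Motzkin chains ($d\ge5$) have entropy of order $\sqrt N$ and an inverse-polynomial gap~\cite{MS}. Their area-weighted versions reach a volume law~\cite{ZAK}, but with an exponentially small gap~\cite{LM}. For $d=3$, the pair-flip model has a state of entropy of order $\sqrt N$ inside a degenerate ground space~\cite{CN}. Several of these models are translation invariant, which ours are not.

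Quantum 2-SAT on a line is $\mathrm{QMA}_1$-hard for $d=11$~\cite{AGIK,Nagaj}. The work closest to ours is that of Rudolph, Gharibian and Nagaj~\cite{RGN}. They embed a general chain into the null space of a chain in which qutrits alternate with qudits of large constant dimension. Theorem~\ref{thm:main} needs no large sites. If frustration is allowed, estimating the ground energy is QMA-complete on a line with $d=8$~\cite{HNN}, and by a recent result with $d=2$~\cite{QubitLine}. Those results do not address the existence of an exact zero-energy state. The perturbative gadgets behind universal Hamiltonians~\cite{KKR,CMP} also do not preserve it in general.

We borrow the site-by-site construction of solutions from~\cite{MFGNOS,Thesis}. Algebraic computation with a constant number of registers goes back to Ben-Or and Cleve~\cite{BC}. Our instructions use Horner's rule and the companion matrix of a quadratic matrix polynomial.

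\section{Building Solutions Along the Chain}\label{sec:build}

Label the levels of a spin $0,1,2$. A \emph{relation} is a bra on one site or on two neighboring sites, and we write the relation $\la a|-\la b|$ as $\la a|=\la b|$. A \emph{solution} on an interval is a vector annihilated by all relations supported in that interval.

\begin{definition}
Let $X,Y$ be operators on a finite-dimensional space $G$. Site $t$ is a \emph{wire site carrying $(X,Y)$} if there is an injective linear map $\Psi:G\to(\CC^3)^{\otimes(t-1)}$ such that the solutions on sites $1,\dots,t$ are exactly
\[
\Psi(v)\otimes|0\ra+\Psi(Xv)\otimes|1\ra+\Psi(Yv)\otimes|2\ra,\qquad v\in G.
\]
\end{definition}

The relations $\la1|=0$ and $\la2|=0$ make the first site a wire site. It carries the \emph{trivial pair} $X=Y=0$ on $G=\CC$. We extend the chain with three kinds of instructions, and call a sequence of instructions a \emph{program}.

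\begin{lemma}\label{lem:instr}
Suppose the last site is a wire site carrying $(X,Y)$ on $G$.

\emph{Move.} Append a site with the relations
\[
\la01|=\la10|,\qquad \la02|=a\la21|+b\la20|+c\la00|.
\]
It carries $(X,\,Y(aX+b)+c)$. Exchanging the letters $1$ and $2$ gives $(X(aY+b)+c,\,Y)$.

\emph{Split.} Append a \emph{data site} with the relation $\la02|=\la20|+\la11|$, and then another site with
\[
\la01|=\la10|,\qquad\la11|=\la20|,\qquad\la02|=0,\qquad\la12|=\la10|.
\]
The second new site carries the following pair on $G\otimes\CC^2=G\oplus G$:
\begin{equation}\label{eq:split}
X'=\begin{pmatrix}0&1\\Y&X\end{pmatrix},\qquad Y'=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\end{equation}

\emph{Filter.} Put $\la f|=\la0|-\la2|$ and append a site with
\[
\la01|=\la10|,\qquad\la02|=\la20|,\qquad\la f1|=0,\qquad\la f2|=0.
\]
If $G'=\ker[(1-Y)X]\cap\ker[(1-Y)Y]$ is invariant under $X$ and $Y$, the new site carries their restrictions to $G'$.
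\end{lemma}

\begin{proof}
Put $(\Gamma^0,\Gamma^1,\Gamma^2)=(1,X,Y)$. A vector on the longer chain that obeys the old relations is given by a triple $v_0,v_1,v_2\in G$, one for each letter of the new site. Since $\Psi$ is injective, a new relation $\sum c_{\alpha\beta}\la\alpha\beta|$ says that $\sum c_{\alpha\beta}\Gamma^\alpha v_\beta=0$.

For a move this gives $v_1=Xv_0$ and $v_2=aYv_1+bYv_0+cv_0$. For a filter it gives $v_1=Xv_0$, $v_2=Yv_0$ and $v_0\in G'$. For a data site it gives $v_2=Yv_0+Xv_1$, with $(v_0,v_1)\in G\otimes\CC^2$ free. The matrices of the data site are therefore
\[
\Gamma^0=1\otimes\la0|,\qquad\Gamma^1=1\otimes\la1|,\qquad\Gamma^2=Y\otimes\la0|+X\otimes\la1|.
\]
For a triple $u_0,u_1,u_2\in G\otimes\CC^2$, the next four relations are the four components of $u_1=X'u_0$ and $u_2=Y'u_0$.
\end{proof}

Starting from the trivial pair, the solutions are thus the MPS
\begin{equation}\label{eq:mps}
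\la w|\psi\ra=\Gamma^{w_1}\Gamma^{w_2}\cdots\Gamma^{w_t}v=:\Gamma^wv,\qquad v\in G.
\end{equation}
The space $G$ is a subspace of a tensor product of qubits, one per data site. A word with $0$ on every wire site and a bit on every data site reads off a coordinate of $v$.

\begin{definition}
Fix an integer $K$. A \emph{standard pair} acts on $G=V\oplus W$, where $W=W_0\oplus\dots\oplus W_K$, by
\[
X(v,w)=\bigl(0,\ ((i+1)w_i+\omega_iv)_i\bigr),\qquad Y(v,w)=(0,w).
\]
The linear maps $\omega_i:V\to W_i$ are arbitrary. We call $V$ the \emph{source} and the $W_i$ the \emph{sinks}. The operator $F=1-Y$ projects onto $V$ along $W$.
\end{definition}

The trivial pair is standard, with $V=\CC$ and $W=0$. The next lemma is the heart of the construction. It is proved in Section~\ref{sec:supp}.

\begin{lemma}[Cell Lemma]\label{lem:cell}
Let $q=2^s$ with $s\ge0$. For $0\le i\le K$ and $1\le l\le2q$ choose any bra $b_{il}$ on $\CC^q$, possibly zero. Choose an ordered list of $K$ of the labels $(i,l)$ and call them \emph{kept}. There is a program, consisting of moves and $s+1$ splits followed by one filter, that turns every standard pair into a standard pair on a space $G'\subseteq G\otimes\CC^q\otimes\CC^2$ with these properties.
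\begin{enumerate}
\item[(i)] The source is $V'=\{u\in V\otimes\CC^q:\ (\omega_i\otimes b_{il})u=0\text{ for all }(i,l)\text{ not kept}\}$.
\item[(ii)] Sink $0$ is a copy of $V\otimes\CC^q$, and its map is the inclusion of $V'$. Sinks $1,\dots,K$ correspond to the kept labels. The sink for $(i,l)$ is a copy of $W_i$ with the map $\omega_i\otimes b_{il}$.
\item[(iii)] For any set $I$ of old sinks, $G'\cap\bigl(\bigoplus_{i\in I}W_i\otimes\CC^{2q}\bigr)$ is the sum of the kept sinks with $i\in I$.
\item[(iv)] $(F\otimes1)F'(u,w)=u\otimes|0\ra$ for all $(u,w)\in G'$.
\end{enumerate}
If the $b_{il}$ are algebraic, the coefficients of the program can be taken algebraic.
\end{lemma}

Comment: The program does not depend on $V$, $W_i$ or $\omega_i$. A bounded number of bonds therefore suffices even when these spaces are exponentially large.

\section{Hamiltonian}\label{sec:ham}

\paragraph{Step 1: product constraints.}
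Lemma~\ref{lem:cell} imposes constraints of the product form $a\otimes b$, so we first put $H$ in that form. On each bond write the rows of the projector as
\[
\la h^p|=\sum_{x,y}h^p_{xy}\la xy|,\qquad p=1,\dots,d^2.
\]
Let $K=2d^3+3d^2$, and choose $s\ge k+d+1$ with $q=2^s\ge K$. Enlarge each qudit to $\CC^q$ by adding $s-k$ bits. The \emph{weight} of a level is the number of added bits equal to $1$, and the weight of a word is the sum over its letters.

The levels of weight $0$ are the original levels $x$, which we call \emph{plain}. Among the levels of weight $1$ choose $d$ \emph{copies} $\hat x$ and $d^2$ \emph{probes} $\check p$. All other levels are \emph{unused}. On each bond impose the $K$ constraints
\begin{align}
&(\la\hat x|-\la x|)\otimes\la z|&&\text{for $z$ plain or a copy},\tag{A}\\
&\la\hat x|\otimes\Bigl(\la\check p|-\sum_yh^p_{xy}\la y|\Bigr),\tag{B}\\
&\Bigl(\sum_x\la\hat x|\Bigr)\otimes\la\check p|,\tag{C}\\
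&\la x|\otimes\la\check p|.\tag{D}
\end{align}
We also impose $\la z|$ for every unused level on every qudit, $\la\check p|$ on qudit $1$, and $\la\hat x|-\la x|$ on qudit $n$. Each qudit has at most $q$ of these one-site constraints.

\begin{lemma}\label{lem:product}
(a) Every $v\in\ker H$ is the plain component of a vector obeying all the constraints.

(b) Each $\la h^p|$ is a linear combination of the constraints on its bond.

(c) Modulo the constraints on qudits $j-1,j,j+1$, a word whose first non-plain letter is at $j$ is a linear combination of words of smaller weight.
\end{lemma}

\begin{proof}
(a) Tile the chain by monomers and dimers. Apply $|x\ra\mapsto|x\ra+|\hat x\ra$ on each monomer and $|xy\ra\mapsto\sum_ph^p_{xy}|\hat x\check p\ra$ on each dimer. Sum the resulting images of $v$ over all tilings.

In every tiling that contributes to (A) the left qudit is a monomer, so (A) holds. In (B) the first term selects a dimer on the bond and the second selects two monomers. Both give $\sum_yh^p_{xy}\la xy|$, so they cancel. Constraint (C) selects a dimer and applies $\la h^p|$ to $v$, which gives zero. A probe always follows a copy, and qudit $n$ is never the left half of a dimer. This gives the remaining constraints.

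(b) Use (A), (B) and (C) in turn.

(c) If the letter at $j$ is unused or a probe, the word is itself a constraint tensored with other letters. The same is true if the letter at $j+1$ is unused. Otherwise the letter at $j$ is a copy, and (A), (B) or the constraint on qudit $n$ lowers the weight by one.
\end{proof}

\paragraph{Step 2: a chain of cells.}
Start from the trivial pair and apply Lemma~\ref{lem:cell} a total of $n+1$ times. The zeroth application has $s=0$ and serves only to create sink $0$. For $j=1,\dots,n$ we use the value of $s$ from Step 1 and choose the bras as follows.
\begin{itemize}
\item The kept labels are $(0,1),\dots,(0,K)$. They carry the left factors of the $K$ constraints on bond $(j,j+1)$.
\item At most $q$ further labels $(0,l)$ carry the one-site constraints of qudit $j$.
\item For $i\ge1$, the label $(i,1)$ carries the right factor of the $i$th constraint on bond $(j-1,j)$.
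\end{itemize}
All other bras, and those referring to bonds that do not exist, are zero.

\emph{Cell} $j$ runs from the wire site that carries the input of the $j$th program to the site just before its filter bond. We call that last site the \emph{flag} of the cell, and the last data site its \emph{marker}. We pad all cells to a common length $L$ with the move $a=c=0$, $b=1$. One site remains after the last filter. We count it as cell $n+1$ and impose $\la2|=0$ on it. Since $\mathcal S$ is finite, we need only finitely many programs.

We will also need to run the programs of cells $a,\dots,b$ alone, starting from the trivial pair. Call the resulting standard pair $G_{ab}=V_{ab}\oplus W_{ab}$. By induction from Lemma~\ref{lem:cell}(i) and (ii),
\begin{equation}\label{eq:source}
V_{ab}=\{\text{vectors on qudits $a,\dots,b$ obeying all constraints supported in $a+1,\dots,b$}\}.
\end{equation}
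Here qudit $0$ is one-dimensional. In \eqref{eq:mps}, the bra $\la f|$ on the flag of cell $j$ inserts the projector $F_j$ of the output of that cell. By induction from Lemma~\ref{lem:cell}(iv),
\begin{equation}\label{eq:flags}
F_aF_{a+1}\cdots F_b\,(u,w)=u\otimes|0\cdots0\ra_{\text{markers}}\qquad\text{for all }(u,w)\in G_{ab}.
\end{equation}
The relation on the last site says that $w=0$. The solutions on the whole chain are therefore parametrized by $u\in V_{0n}$.

\paragraph{Step 3: weights.}
On each flag we now use the letters $f,1,2$, so that the old bra $\la0|$ equals $\la f|+\la2|$. We declare the letters of every site to be orthonormal. The letter $f$ is the level called $|0\ra$ in Theorem~\ref{thm:main}.

The letters $1,2$ on wire sites and the letter $2$ on data sites are \emph{heavy}, and have weight $4L$. The letter $1$ has weight $1$ on markers and on the data sites that hold added bits. All remaining letters have weight $0$. The words of weight $0$ span the range of $J$.

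For $0<\epsilon\le1$, let $\Lambda$ be the product of one-site operators that multiplies each letter by $\epsilon^{\text{weight}}$. Count the one-site relations at the two ends as relations of the adjacent bonds. We define $P_{t,t+1}$ to be the orthogonal projector with
\begin{equation}\label{eq:P}
\ker P_{t,t+1}=\Lambda\,\{\text{solutions on sites }t,t+1\}.
\end{equation}
This defines $H'$, up to the choice of $\epsilon$ made below. Its kernel is $\Lambda$ applied to the solutions on the whole chain. Since $J^\dagger\Lambda=J^\dagger$, Lemma~\ref{lem:product}(a) and equations \eqref{eq:source} and \eqref{eq:flags} give
\begin{equation}\label{eq:onto}
\ker H\subseteq J^\dagger\ker H'.
\end{equation}

Comment: Away from the ends, every projector has rank $1$, $2$ or $4$. If $H$ is translation invariant, then $H'$ has period $L$ away from the ends.

\section{Spectral Gap}\label{sec:gap}

Call two bras \emph{congruent} on an interval if they agree on all solutions on that interval. We show that a word of positive weight is congruent, on a bounded interval, to a combination of words of smaller weight. The rescaling then suppresses such words in every state of low energy.

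The reason a bounded interval suffices is that the letter $f$ restarts the computation. Let $\psi$ be a solution on cells $a,\dots,b$ together with one more site on each side. Contract the first site, which is a flag, with $\la f|$. The relations $\la f1|=\la f2|=0$ force the next site into $|0\ra$, so what remains is a solution started from the trivial pair. Hence for each letter $\alpha$ of the last site there is a vector $z_\alpha\in G_{ab}$ with
\begin{equation}\label{eq:restart}
\la f,w,\alpha|\psi\ra=\Gamma^wz_\alpha\qquad\text{for all words $w$ on cells }a,\dots,b.
\end{equation}
For $a=0$ the same holds with the initial $f$ omitted.

\begin{lemma}\label{lem:heavy}
Suppose a word has a heavy letter in cell $j$, and either $j=0$ or the flag of cell $j-1$ reads $f$. On cells $j,j+1,j+2$ together with one more site on each side, the word is congruent to a combination of words with fewer heavy letters. Only letters in these three cells change. Cells beyond the end of the chain are omitted.
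\end{lemma}

\begin{proof}
Suppose first that $j+2>n$, so that the interval contains the last site. After the restart, the solutions are parametrized by vectors $(u,0)$. By \eqref{eq:flags}, the words without heavy letters read off all coordinates of $u$. Every word is therefore congruent to a combination of them.

Now let $j+2\le n$. By \eqref{eq:restart} it is enough to express the functional $\Gamma^w$ on $G_{j,j+2}$ through words with fewer heavy letters. Let $i$ be the last of the cells $j+1,j+2$ whose flag in $w$ is $f$, and let $i=j$ if there is none. Then $w$ has at least $j+3-i$ heavy letters: one in cell $j$, and one on each flag after cell $i$. Put
\[
Z=G_{j,j+2}\cap\bigl(W_{ji}\otimes(\CC^{2q})^{\otimes(j+2-i)}\bigr).
\]

We claim that $\Gamma^w$ vanishes on $Z$. Suppose $i>j$. All matrices to the right of flag $i$ have blocks that are polynomials in the standard pair on $G_{ji}$. Their product maps $Z$ into the invariant subspace $W_{ji}$, which $F_i$ annihilates.

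Suppose instead that $i=j$. We show that $Z=0$. After the restart, cell $j$ produces only sink $0$. In cell $j+1$ its kept labels become sinks $1,\dots,K$. In cell $j+2$ no label of these sinks is kept. Two uses of Lemma~\ref{lem:cell}(iii) give $Z=0$, which proves the claim.

Consider the bras with $f$ on flags $j,\dots,i$, with $\la f|+\la2|$ on the later flags, with $0$ on the other wire sites, and with arbitrary bits on the data sites. They read off the coordinates of $F_j\cdots F_iz$. By \eqref{eq:flags} their common kernel on $G_{j,j+2}$ is $Z$, so $\Gamma^w$ lies in their span. Each of them is a sum of words with at most $j+2-i$ heavy letters.
\end{proof}

Let $I_j$ consist of cells $j-2,\dots,j+3$ and one more site on each side, truncated at the ends of the chain.

\begin{lemma}\label{lem:reduce}
(a) A word on $I_j$ whose first letter of positive weight lies in cell $j$ is congruent on $I_j$ to a combination of words of smaller weight.

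(b) Write $\la h^p|$ on the weight-zero words of cells $j$ and $j+1$, and tensor it with any weight-zero word on the rest of $I_j$. The result is congruent to zero on $I_j$.
\end{lemma}

\begin{proof}
(a) Suppose cell $j$ or cell $j+1$ contains a heavy letter. The flag preceding the first such cell, if there is one, reads $f$, so Lemma~\ref{lem:heavy} applies. Losing a heavy letter lowers the weight by $4L$. The other changes raise it by at most $3L$.

Otherwise apply \eqref{eq:restart} with $a=\max(j-2,0)$ and $b=\min(j+1,n)$. The word has no heavy letters on these cells. By \eqref{eq:flags}, the amplitudes of such words form a vector of $V_{ab}$ with all markers equal to $0$. A word with one of these markers equal to $1$ is thus congruent to zero. For the remaining words, \eqref{eq:source} shows that all constraints on qudits $j-1,j,j+1$ are congruent to zero. Lemma~\ref{lem:product}(c) then lowers the weight.

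(b) Use the same description of the amplitudes, together with Lemma~\ref{lem:product}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only finitely many systems of relations occur on the intervals $I_j$. The constants below therefore depend only on $\mathcal S$. Let $\kappa$ be the largest weight of a word on such an interval.

A bra $\rho$ congruent to zero on $I_j$ is a sum $\sum_t\rho_t$, where $\rho_t$ is a combination of relations of bond $(t,t+1)$ tensored with bras on the other sites. Let $\Lambda_j$ be the factor of $\Lambda$ acting on $I_j$. By \eqref{eq:P} we have $\rho_t\Lambda_j^{-1}=\rho_t\Lambda_j^{-1}P_{t,t+1}$. Hence for any unit vector $\psi$ on the whole chain,
\begin{equation}\label{eq:local}
\|\rho\Lambda_j^{-1}\psi\|\le O(\epsilon^{-\kappa})\sum_{t,t+1\in I_j}\|P_{t,t+1}\psi\|.
\end{equation}

Apply this to the congruence for a word $w$ in Lemma~\ref{lem:reduce}(a), and multiply by $\epsilon^{\mathrm{weight}(w)}$. Every other word in the congruence acquires at least one factor of $\epsilon$, so
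\[
\|\la w|\psi\ra\|\le O(\epsilon)+O(\epsilon^{-\kappa})\sum_{t,t+1\in I_j}\|P_{t,t+1}\psi\|.
\]
Every word of positive weight on the whole chain restricts to such a word $w$ on some $I_j$. Put $E=\la\psi|H'|\psi\ra$. Squaring and summing over $j$ and $w$ gives the first of the inequalities
\begin{equation}\label{eq:two}
\|\psi-JJ^\dagger\psi\|^2\le C_1N\epsilon^2+C_1\epsilon^{-2\kappa}E,\qquad
\la\psi|JHJ^\dagger|\psi\ra\le C_1\epsilon^{-2\kappa}E,
\end{equation}
for a constant $C_1\ge1$. The second follows in the same way from \eqref{eq:local} and Lemma~\ref{lem:reduce}(b).

Choose $\epsilon=1/\lceil\sqrt{C_1N}/\delta\rceil$. Setting $E=0$ in \eqref{eq:two} proves (b), and shows that $J^\dagger$ maps $\ker H'$ injectively into $\ker H$. Together with \eqref{eq:onto} this proves (a).

If $\psi$ is orthogonal to $J\ker H$, then $\la\psi|JHJ^\dagger|\psi\ra\ge\Delta(H)\|J^\dagger\psi\|^2$. Now \eqref{eq:two} gives
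\[
1\le\tfrac14+2C_1\epsilon^{-2\kappa}E/\Delta(H).
\]
By (a), these vectors form a subspace of codimension $\dim\ker H'$. The min-max principle yields
\[
\Delta(H')\ge\frac{3\epsilon^{2\kappa}}{8C_1}\,\Delta(H),
\]
which implies (c).

If $\mathcal S$ is algebraic, the coefficients of the finitely many programs and their conjugates generate a number field. Each $P_{t,t+1}$ is obtained from them and from the rational number $\epsilon$ by linear algebra in dimension $9$.
\end{proof}

\section{Entanglement Entropy}

\begin{proof}[Proof of Corollary~\ref{cor:volume}]
We need an FF chain with the required properties in some fixed dimension. The following history-state chain~\cite{KSV} is a simplified relative of those in~\cite{GH,Irani}.

Let $n$ be a multiple of $4$. Each of $n$ sites has a clock letter, an upper qubit and a lower qubit. The legal clock strings are
\[
\circ^a\,\mathsf l^{\,b}\,h\,\mathsf r^{\,c},\qquad h\in\{\triangleright,\triangleleft\},\quad a\ge1,\quad b,c\ge0.
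\]
They are characterized by their adjacent pairs and their two end letters. We penalize all other pairs and end letters. The transitions are
\[
{\triangleright}\,\mathsf r\to\mathsf l\,{\triangleright},\qquad
{\triangleright}\to{\triangleleft}\ \text{(on site $n$)},\qquad
\mathsf l\,{\triangleleft}\to{\triangleleft}\,\mathsf r,\qquad
{\circ}\,{\circ}\,{\triangleleft}\to{\circ}\,{\triangleright}\,\mathsf r.
\]
The first one swaps the two upper qubits, and the others leave the qubits alone. They arrange the $T=n(n-1)$ legal strings in a single path starting at $\circ^{n-1}\triangleright$. For a transition $c\to c'$ with gate $U$ we include the projector
\[
\tfrac12\bigl(|c\ra\la c|+|c'\ra\la c'|-|c'\ra\la c|\otimes U-|c\ra\la c'|\otimes U^\dagger\bigr).
\]
Finally we add input projectors. They require the two qubits of every site marked $\circ$ to form an EPR pair. They require the same of site $n$ when site $n-1$ is marked $\circ$.

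The illegal strings span an invariant subspace of energy at least $1$. On the legal strings, undo the gates conditioned on the clock. The transition terms become half the Laplacian of the path. The input terms test only untouched pairs, and all $n$ pairs are tested at the first time. The ground state is therefore unique: it is the uniform history of $n$ EPR pairs. The gap of the path Laplacian, and its lowest eigenvalue with a unit potential at one end, are both $\Omega(T^{-2})$. So the gap is $\Omega(n^{-4})$.

When $h=\triangleleft$, the upper qubits of sites $a+1,\dots,n$ are in reversed order. If also $a\le n/4$, at least $n/4$ EPR pairs cross the middle. This happens at a fraction at least $3/16$ of the times. Measuring the clock letters is a local operation and cannot increase the average entanglement. Hence the half-chain entropy is at least $3n/64$.

Group the sites in pairs, so that all terms act on nearest neighbors. Replace the sum of the terms on each bond by the projector onto its range. Only finitely many such sums occur, so the gap changes by at most a constant factor. Now apply Theorem~\ref{thm:main} with $\delta=1/n$.

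The spin-1 chain has a unique ground state and a gap at least $N^{-O(1)}$. The map $J$ preserves entanglement across cell boundaries, and the relevant boundary is $O(1)$ sites from the middle. By the Fannes--Audenaert inequality~\cite{Audenaert}, two states of $N$ spins at trace distance $\theta$ have block entropies differing by at most $\theta N\log_23+1$. This gives entropy $\Omega(N)$ for the ground state, and also for every state within a small constant distance of it. An MPS of bond dimension $\chi$ has half-chain entropy $O(\log\chi)$, which proves the last claim.
\end{proof}

\section{Quantum 2-SAT on a Line}

\begin{proof}[Proof of Corollary~\ref{cor:qma}]
We use the one-dimensional circuit-to-Hamiltonian construction of~\cite{AGIK}; its perfect-completeness form is in~\cite{Nagaj}. For a fixed finite gate set, it maps a verifier in polynomial time to a chain of constant local dimension. The terms are positive semidefinite, act on nearest neighbors, and come from a finite set, which is algebraic if the gates are. The ground energy is zero if some witness is accepted with certainty. It is at least inverse polynomial if every witness is accepted with probability at most $1/3$.

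Replace each term by the projector onto its range and apply Theorem~\ref{thm:main} with $\delta=1/2$. By (a), yes-instances are mapped to FF spin-1 chains. By (a) and (c), no-instances are mapped to chains with ground energy at least $N^{-O(1)}$.
\end{proof}

Comment: The problem is a special case of the Local Hamiltonian problem, so it lies in QMA~\cite{KSV}.

\section{Open Problems}

The constants $L$ and $C$ are very large, and we have not tried to optimize them. It would be interesting to find a spin-1 chain of short period with the properties in Corollary~\ref{cor:volume}, or to decide whether a translation-invariant one exists. Our proof also takes $\epsilon$ of order $N^{-1/2}$ or smaller, so it does not show that a gapped chain is mapped to a gapped chain. We do not know whether a simulation exists that loses only a constant factor in the gap and has couplings independent of $N$.

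\section{Supplementary Material: Proof of the Cell Lemma}\label{sec:supp}

The plan is to use the splits to make the source irreducible. We then steer the coupling to each sink independently, and finally return to standard form. If the $b_{il}$ are algebraic, the whole argument is carried out over the algebraic numbers.

\subsection{Polynomial moves}

Suppose $X$ is annihilated by a known nonzero polynomial $\mu$. For any polynomials $e$ and $g$, a sequence of moves implements
\begin{equation}\label{eq:poly}
(X,Y)\mapsto(X,\ Ye(X)+g(X)).
\end{equation}
To see this, add a multiple of $\mu$ to $e$ so that $e$ is nonconstant and $\deg e>\deg g$. Factor it into linear factors as $e(z)=\prod_r(a_rz+b_r)$. The moves with parameters $(a_r,b_r,c_r)$ produce
\[
Ye(X)+\sum_rc_r\prod_{r'>r}(a_{r'}X+b_{r'}).
\]
The products have all degrees below $\deg e$, so the $c_r$ can be chosen to give $g$. The same holds with $X$ and $Y$ exchanged.

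\subsection{Triangular pairs}

A \emph{triangular pair} acts on $(V\otimes\CC^m)\oplus\bigoplus_iW_i$ by
\begin{align*}
X(u,w)&=\bigl((1\otimes A)u,\ (x_iw_i+(\omega_i\otimes\xi_i)u)_i\bigr),\\
Y(u,w)&=\bigl((1\otimes B)u,\ (y_iw_i+(\omega_i\otimes\eta_i)u)_i\bigr).
\end{align*}
Here $A,B$ are $m\times m$ matrices, $x_i,y_i$ are numbers, and $\xi_i,\eta_i$ are row vectors. Our programs will depend only on these quantities, so we suppress the factors $\omega_i$. The polynomial $\det(z-A)\prod_i(z-x_i)$ annihilates $X$, and similarly for $Y$. Thus \eqref{eq:poly} is available.

The change of coordinates $w_i\to w_i+\phi u$ acts by
\begin{equation}\label{eq:gauge}
\xi_i\to\xi_i+\phi(A-x_i),\qquad\eta_i\to\eta_i+\phi(B-y_i).
\end{equation}
It changes neither the coordinate $u$ nor the subspaces $W_i$. Call sink $i$ \emph{attached} if $(\xi_i,\eta_i)$ cannot be made zero in this way.

Suppose $x_i$ lies outside $\spec A$ and differs from the other $x_l$. By \eqref{eq:gauge} we can set $\xi_i=0$. The polynomial
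\begin{equation}\label{eq:g}
g_i(z)=\det(z-A)\prod_{l\ne i}(z-x_l),
\end{equation}
evaluated at $X$, is then a nonzero multiple of the projector onto $W_i$. So $Y\mapsto Y+tg_i(X)$ sets $y_i$ to any value and changes nothing else. We call this \emph{sliding} $y_i$. Likewise, if $y_i$ lies outside $\spec B$ and differs from the other $y_l$, we can set $\eta_i=0$ and slide $x_i$. An attached sink stays attached under sliding.

Call a triangular pair \emph{regular} if
\begin{itemize}
\item $A$ has distinct eigenvalues, and $A,B$ have no common proper nonzero invariant subspace;
\item the $x_i$ are distinct and lie outside $\spec A$;
\item every sink is attached.
\end{itemize}
A standard pair is regular, with $m=1$, $A=B=0$, $(x_i,y_i)=(i+1,1)$ and $(\xi_i,\eta_i)=(1,0)$.

\subsection{Adding a qubit}

\begin{lemma}\label{lem:double}
One split and some moves turn a regular pair into a regular pair of source size $2m$ with $[A',B']$ invertible. Each $W_i\otimes\CC^2$ becomes the sum of two sinks, both with the map $\omega_i$. The new source matrices are
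\begin{equation}\label{eq:newsource}
A'=\begin{pmatrix}0&1\\B_0&A\end{pmatrix},\qquad B'=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\text{with $B_0$ invertible.}
\end{equation}
\end{lemma}

\begin{proof}
First add a constant $\tau^2$ to $Y$, and put $B_0=B+\tau^2$. For large $\tau$ this matrix is invertible. The characteristic polynomial of $A'$ is $\det(\lambda^2-\lambda A-B_0)$. At $\lambda=\pm\tau+\nu$, after division by $(\pm\tau)^m$, it tends to $\det(2\nu-A)$ as $\tau\to\infty$. So $A'$ has distinct eigenvalues for large $\tau$, and we fix such a $\tau$.

A subspace invariant under $B'$ has the form $U_0\oplus U_1$. Invariance under $A'$ gives $U_1\subseteq U_0$, $B_0U_0\subseteq U_1$ and $AU_1\subseteq U_1$. Since $B_0$ is invertible, $U_0=U_1$. This space is invariant under $A$ and $B$, so it is $0$ or $\CC^m$. Moreover
\[
[A',B']=\begin{pmatrix}0&1\\-B_0&0\end{pmatrix}
\]
is invertible.

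Next slide the $y_i$ to nonzero values such that all roots of the polynomials $\rho^2-x_i\rho-y_i$ are distinct and lie outside $\spec A'$. Now split. By \eqref{eq:split}, a sink $(x,y,\xi,\eta)$ becomes a block
\[
X_*=\begin{pmatrix}0&1\\y&x\end{pmatrix},\qquad Y_*=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
Its coupling to the source is $\Xi=\left(\begin{smallmatrix}0&0\\\eta&\xi\end{smallmatrix}\right)$ in the first register and zero in the second.

The spectra of $A'$ and $X_*$ are disjoint, so the Sylvester equation $SA'-X_*S=\Xi$ has a solution $S$, a $2\times2$ array of row vectors. In the coordinates $w-Su$ the first register is block diagonal. The coupling in the second register becomes
\[
Y_*S-SB'=\begin{pmatrix}0&-S_{01}\\S_{10}&0\end{pmatrix}.
\]
This is nonzero. Indeed, if $S_{01}=S_{10}=0$, the Sylvester equation gives $S_{00}=S_{11}=:\phi$, $\eta=\phi(B_0-y)$ and $\xi=\phi(A-x)$. The sink would then not be attached.

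Apply \eqref{eq:poly} with $g=0$, with $e=1$ on $\spec A'$, and with $e=0$ at all the roots $\rho$. This replaces every $Y_*$ by zero and keeps the couplings. Finally diagonalize $X_*$, whose left eigenvectors are $(y,\rho)$. We obtain two sinks at the points $(\rho,0)$, with
\[
\xi'=0,\qquad\eta'=(\rho S_{10},\,-yS_{01}).
\]
Both $y$ and $\rho$ are nonzero, so $\eta'\ne0$. Since $\rho\notin\spec A'$, both sinks are attached.
\end{proof}

\subsection{Steering a sink}

\begin{lemma}\label{lem:steer}
Consider a regular pair with $[A,B]$ invertible, and with the $y_i$ distinct and outside $\spec B$. Use coordinates in which all $\eta_i=0$. Moves can replace any one $\xi_i$ by any nonzero row vector, leaving everything else unchanged.
\end{lemma}

\begin{proof}
Let $\alpha_r$ be the eigenvalues of $A$ and $\pi_r$ its rank-one spectral projectors. Put
\[
R=(B-y_i)^{-1},\qquad\Theta=[R,A]=R[A,B]R.
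\]
Then $\Theta$ is invertible and $\pi_r\Theta\pi_r=0$.

Slide $x_i$ to $\alpha_r$, and use \eqref{eq:gauge} to set $\xi_l=0$ for $l\neq i$. The polynomial $g_i$ of \eqref{eq:g} now vanishes on every diagonal block of $X$. The only nonzero block of $g_i(X)$ goes from the source to sink $i$. It is given by divided differences, and equals $g_i'(\alpha_r)\,\xi_i\pi_r$ with $g_i'(\alpha_r)\ne0$.

Adding a multiple of $g_i(X)$ to $Y$ therefore makes $\eta_i=-t\xi_i\pi_r$, for any $t$ we choose. Restoring $\eta_i=0$ by \eqref{eq:gauge} changes $\xi_i$ to
\begin{equation}\label{eq:transv}
\xi_i+t\,\xi_i\pi_rR(A-\alpha_r)=\xi_i(1+t\pi_r\Theta).
\end{equation}
Slide $x_i$ back and restore the coordinates of the other sinks. The inverse of \eqref{eq:transv} is the same map with $-t$. It remains to show that the group generated by these maps is transitive on nonzero row vectors.

Work in an eigenbasis of $A$, so that $\Theta_{rr'}=(\alpha_{r'}-\alpha_r)R_{rr'}$. Suppose the support of $\xi\ne0$ is not full. Since $A$ and $R$ have no common proper nonzero invariant subspace, $\Theta_{rr'}\ne0$ for some $r$ inside and some $r'$ outside the support. A generic $t$ in \eqref{eq:transv} then enlarges the support. So every nonzero orbit contains a vector $\xi$ of full support.

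For such a $\xi$, the vectors $\xi\pi_r\Theta$ form a basis. The polynomial map
\[
(t_1,\dots,t_m)\mapsto\xi(1+t_1\pi_1\Theta)\cdots(1+t_m\pi_m\Theta)
\]
thus has an invertible differential at $0$. By Chevalley's theorem its image contains a nonempty Zariski-open set. Any two such sets meet, so there is only one nonzero orbit.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cell}}

Apply Lemma~\ref{lem:double} to the standard pair $s+1$ times. Each $W_i\otimes\CC^{2q}$ is now a sum of $2q$ sinks, which we label $(i,l)$. The source coordinate of a vector $z$ is
\[
(F\otimes1)z=u_0\otimes|0\ra+u_1\otimes|1\ra,\qquad u_0,u_1\in V\otimes\CC^q,
\]
and the source matrices have the form \eqref{eq:newsource}.

Slide the $y_{il}$ to distinct values outside $\{0,1\}$ and set all $\eta_{il}=0$. By Lemma~\ref{lem:steer}, arrange that $\xi_{il}=(b_{il},c)$ for a fixed row vector $c\ne0$. The operator $Y$ is now diagonal, and the projector onto the block $u_0$ is a polynomial in $Y$. Multiply $X$ on the right by this projector, using \eqref{eq:poly}. The result is
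\begin{align*}
X(u_0,u_1,w)&=\bigl(0,\ (1\otimes B_0)u_0,\ ((\omega_i\otimes b_{il})u_0)_{il}\bigr),\\
Y(u_0,u_1,w)&=\bigl(0,\ u_1,\ (y_{il}w_{il})_{il}\bigr).
\end{align*}

This is a triangular pair over the new source space $V\otimes\CC^q$, with $m=1$ and $A=B=0$. The sinks $(i,l)$ have the maps $\omega_i\otimes b_{il}$. The block $u_1$ is one more sink, with $y=1$. In the coordinate $(1\otimes B_0^{-1})u_1$ its map is the identity. We call it sink $0$.

All values of $y$ are distinct and nonzero, so we can slide the values of $x$. Set $x=1$ for sink $0$, set $x=2,\dots,K+1$ for the kept sinks, and give the other sinks distinct larger integers. Then slide $y_{il}$ to $1$ for the kept labels and to $2$ for the others. Sliding $y$ to $y'$ and returning to $\eta=0$ multiplies $\xi$ by $y/y'$. We absorb this factor by rescaling the coordinate of the sink.

Now apply the filter. The condition $(1-Y)Yz=0$ says that $w_{il}=0$ for all labels not kept. Given this, $(1-Y)Xz=0$ says that $(\omega_i\otimes b_{il})u_0=0$ for those labels. These vectors form an invariant subspace $G'$, on which the pair is standard and satisfies (i) and (ii).

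The subspaces of the sinks $(i,l)$ have not changed since the last use of Lemma~\ref{lem:double}, which gives (iii).

For (iv), note that the final slides of $y$ add operators whose range lies in $W\otimes\CC^{2q}$. Hence
\[
(F\otimes1)\,Y=F\otimes1_q\otimes|1\ra\la1|
\]
still holds at the end. Therefore $(F\otimes1)(1-Y)z=u_0\otimes|0\ra$, and $u_0$ is the new source coordinate of $z$. This is (iv). \qed

\end{document}
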